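\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\hole}{\square}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\ar}{ar}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{A Convergence Law for Sentences\\ and the Probability of Provability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"odel's Incompleteness Theorem does not say how often a sentence is provable. Calude and J\"urgensen showed that theorems have density zero among all strings. We determine what happens among sentences. Take a first-order language with a finite signature, the usual connectives and infinitely many variables, named for instance in unary or in binary, and let the length of a sentence be its number of letters. We prove that every set of sentences closed under logical equivalence has an asymptotic density, and that one computable probability distribution gives all these densities. For a sound, computably enumerable extension of Robinson arithmetic, the probability that a true sentence of length $n$ is provable therefore converges, and the limit lies strictly between $0$ and $1$. The density of its theorems is Turing equivalent to Chaitin's $\Omega$, but is not Martin-L\"of random. For unary and binary names, we also determine the program-size complexity of a typical theorem, up to a constant factor in the second-order term.
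\end{abstract}

\section{Introduction}

Since G\"odel and Rosser, we know that a consistent, computably enumerable theory containing arithmetic leaves some sentences undecided. It is natural to ask whether such sentences are the rule or the exception, and what distinguishes them from theorems. Chaitin \cite{chaitin} suggested that they are too complex for the theory. Calude and J\"urgensen \cite{cj} formalized this with the measure $\delta$, the program-size complexity minus the length, and concluded that a true sentence of length $n$ is provable with probability tending to zero. Grenet \cite{grenet} corrected their definition and turned the properties of $\delta$ into axioms for complexity measures of theorems.

The probability in these works is obtained by dividing the number of theorems by the number of all \emph{strings} of length $n$. Almost no string is well formed, so its vanishing says nothing about provability. One wants to divide by the number of \emph{sentences}. Calude and J\"urgensen \cite[Section 7, question c]{cj} ask whether a sentence of the language is provable with probability tending to zero. Shipman \cite{shipman} pointed out informally that it should not be, because of the sentences beginning with ``$0=0\ \vee$'', and suggested that the probability of being decided is equivalent to $\Omega$ in a strong sense. Rybalov \cite{rybalov} proved, for his representation of sentences, that arithmetic is incomplete on every set of density one. To our knowledge, the existence of a limiting probability has not been established for the ordinary syntax used in \cite{cj,grenet}.

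For propositional formulae on finitely many variables, such limits are classical \cite{ls,woods,mtz}. They come from a finite system of algebraic equations, or from a limiting random tree. Binders have been studied mainly for $\lambda$-terms in de Bruijn notation \cite{bgg,bbd}, and Bodini \cite{bodini} recently counted closed monadic formulae up to renaming. Named variables raise a different difficulty. A long formula uses many names, and all of them must be bound. With binary names, the proportion of sentences among formulae decreases like a stretched exponential, and their generating function is not algebraic. We must therefore describe a random formula conditioned on a very rare global event.

Our main result, Theorem \ref{thm-main}, is a convergence law for this model. It holds for every finite signature and for infix or Polish notation, provided the names form an infinite regular language containing two words of consecutive lengths (Definition \ref{def-standard}). The logical equivalence class of a uniform sentence of length $n$ converges in total variation, and every class has positive limiting probability. Thus the valid sentences, the theorems of any theory and the sentences true in any structure all have densities. The central step is a maximum principle, which compares the numbers of formulae having different sets of free variables.

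The limit is described by a computable distribution, and this lets us examine Shipman's suggestion. For consistent, computably enumerable theories interpreting Robinson arithmetic, it is right for Turing equivalence. However, the density of the decided sentences is never Martin-L\"of random, so it is not an $\Omega$ number. This contrasts with weighting sentences by algorithmic probability, which does give $\Omega$ numbers \cite[Section 2.5]{barmpalias}. Finally, for unary and binary names, we answer the first open question of \cite{grenet}, on how far well-formed formulae and theorems can be compressed.

Section \ref{sec-pre} fixes the syntax. Section \ref{sec-number} proves a ratio limit theorem for formulae, and Section \ref{sec-compare} contains the maximum principle. We prove the convergence law in Section \ref{sec-law} and apply it to provability in Section \ref{sec-prov}. Section \ref{sec-complexity} deals with complexity.

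\section{Prerequisites and notations}\label{sec-pre}

Strings are written on an alphabet $X_i$ of $i$ letters, and $|x|$ is the length of $x$. We abbreviate ``computably enumerable'' to c.e., and $V\cup\{v\}$ to $V+v$. A theory is identified with its set $\T$ of theorems. We write $H(\phi)$ for the binary self-delimiting program-size complexity of a G\"odel number of $\phi$. Thus the measure of \cite{grenet} is $\delta(\phi)=H(\phi)-\lceil|\phi|\log_2i\rceil$. For Martin-L\"of randomness and $\Omega$ numbers, see \cite{dh}.

\begin{definition}\label{def-standard}
A first-order language is \emph{standard} if the following hold.
\begin{enumerate}[(i)]
\item Its signature is finite and has at least one relation symbol, which may be equality. Relation symbols have positive arity. Constants are function symbols of arity $0$.
\item Its logical symbols are $\neg$, finitely many binary connectives including at least one of $\wedge,\vee,\Rightarrow$, and one or both of $\forall,\exists$.
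\item Its variables form an infinite regular set $\V$ of non-empty words, which contains two words $v_0,v_1$ with $|v_1|=|v_0|+1$.
\item Each symbol $c$ in (i) and (ii) is written by a fixed template, which adds $\ell(c)\ge1$ letters to its arguments. The arguments of a quantifier are a variable and a formula. Terms and formulae are uniquely readable.
\end{enumerate}
\end{definition}

\emph{A standard language is fixed throughout the paper.} Formulae are strings, so renaming a bound variable gives a different formula. As usual, vacuous and repeated quantifiers are allowed. An occurrence of a variable inside an atomic subformula is called a \emph{term occurrence}.

For $V\subseteq\V$, let $L_n(V)$ be the set of formulae of length $n$ whose free variables belong to $V$. Then $S_n=L_n(\varnothing)$ is the set of sentences of length $n$. Put $F_V(z)=\sum_n\card L_n(V)\,z^n$ and $F=F_\V$. Let $N$, $T$ and $A$ be the generating functions of the variables, the terms and the atomic formulae. Summing over the binary connectives $\circ$ and the quantifiers $Q$, put
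\[
a(z)=z^{\ell(\neg)},\qquad b(z)=\sum_\circ z^{\ell(\circ)},\qquad
q_v(z)=\sum_Qz^{\ell(Q)+|v|},\qquad q_V(z)=\sum_{v\in V}q_v(z).
\]
With $f$ ranging over function symbols and $P$ over relation symbols, the grammar gives
\begin{equation}\label{eq-system}
T=N+\sum_fz^{\ell(f)}T^{\ar(f)},\qquad
A=\sum_Pz^{\ell(P)}T^{\ar(P)},\qquad
F=A+(a+q_\V)F+bF^2.
\end{equation}
Let $\zeta$ be the radius of convergence of $F$, and define
\[
\kappa(z)=1-a(z)-q_\V(z)-2b(z)F(z).
\]

\begin{lemma}\label{lem-basic}
We have $0<\zeta<1$. The series $F$, $A$ and $T$ converge at $\zeta$, and $N$ converges beyond $\zeta$. The numbers $\zeta$, $N(\zeta)$ and $F(\zeta)$ are algebraic. There is $c>0$ such that $\kappa((1-t)\zeta)\ge c\sqrt t$ for $0\le t<1$.
\end{lemma}

\begin{proof}
Clearly $1/i\le\zeta\le1$. For $0<z<\zeta$, the inequality $bF^2\le F$ gives $F(z)\le1/b(z)$. So $F(\zeta)$ is finite, which forces $\zeta<1$, and $A(\zeta)$, $T(\zeta)$, $N(\zeta)$ are finite too. The series $N$ is rational with non-negative coefficients. It has a pole at its radius of convergence, which must therefore exceed $\zeta$. By \eqref{eq-system}, $F$ is algebraic over $\mathbb Q(z)$, and $\zeta$ is one of its singularities. Hence the three numbers are algebraic.

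Differentiating the last equation of \eqref{eq-system} gives $\kappa F'=A'+(a+q_\V)'F+b'F^2$, so $\kappa>0$ on $(0,\zeta)$. The same equation gives $\kappa^2=(1-a-q_\V)^2-4bA$, where $1-a-q_\V$ is positive and decreasing on $[0,\zeta]$. For $z=(1-t)\zeta$ we obtain
\[
\kappa(z)^2\ge\kappa(z)^2-\kappa(\zeta)^2\ge4\bigl(b(\zeta)A(\zeta)-b(z)A(z)\bigr)\ge4t\,b(\zeta)A(\zeta).\qedhere
\]
\end{proof}

From now on, a series written without an argument is evaluated at $\zeta$. In particular $\kappa\ge0$. The \emph{weight} of a string $x$ is $\zeta^{|x|}$, and the weight of a set is the sum of the weights of its elements. We put
\[
w_n(V)=\zeta^n\card L_n(V).
\]
For $V$ disjoint from $D$, the difference $F_{V\cup D}-F_V$ is the weight of the formulae having all their free variables in $V\cup D$ and at least one in $D$. Consequently,
\begin{equation}\label{eq-super}
F_{V\cup D}-F_V\le F_{V'\cup D}-F_{V'}\qquad\text{if }V\subseteq V'\subseteq\V\setminus D.
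\end{equation}

\begin{example}\label{ex-arith}
The alphabet of \cite{cj} has $15$ letters, and its variables are $x,x',x'',\dots$ We write terms as $0$, $v$, $s(t)$, $(t+t')$, $(t\cdot t')$. We write formulae as $(t=t')$, $\neg\phi$, $(\phi\circ\psi)$, $\forall v\phi$, $\exists v\phi$, with $\circ\in\{\wedge,\vee,\Rightarrow\}$. Solving \eqref{eq-system} gives $\zeta\approx0.369$ and $\kappa=0$. In Polish notation, the singularity comes from the terms instead, and $\zeta\approx0.191$, $\kappa\approx0.16$. So both $\kappa=0$ and $\kappa>0$ occur for ordinary arithmetic.
\end{example}

\section{The number of formulae}\label{sec-number}

This section shows that $w_n(V)$ varies slowly with $n$, uniformly in $V$. As in Kesten's work on self-avoiding walks \cite{kesten}, we derive the ratio limit from a pattern lemma. The first step is that being closed costs less than any exponential.

\begin{lemma}\label{lem-subexp}
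We have $w_n(\varnothing)=e^{-o(n)}$.
\end{lemma}

\begin{proof}
The sentences $Qv_0Qv_1P(v_j,v_0,\dots,v_0)$, $j=0,1$, have consecutive lengths, and $\card S_{n+m+\ell(\circ)}\ge\card S_n\cdot\card S_m$. So $S_n$ is non-empty for large $n$. By Fekete's Lemma, $(\card S_n)^{1/n}$ tends to some $1/\zeta_0$, with $\zeta_0\ge\zeta$.

Let $0<z<\zeta_0$ and let $B\subset\V$ be finite. Prefixing a quantifier for each variable of $B$ shows that $F_B(z)$ is finite. Since $b(z)F_B(z)^2\le F_B(z)$, we get $F_B(z)\le1/b(z)$. Letting $B$ increase to $\V$ gives $F(z)<\infty$. Hence $\zeta_0=\zeta$.
\end{proof}

A set of formulae is \emph{negligible} if its elements of length $n$ have total weight $O(e^{-cn})$ for some $c>0$. By Lemma \ref{lem-subexp}, it then occupies a vanishing proportion of $L_n(V)$, uniformly in $V$. For instance,
\begin{equation}\label{eq-long}
\text{the formulae $\phi=Qv\psi$ with $|v|\ge|\phi|/3$ form a negligible set,}
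\end{equation}
since those of length $n$ weigh at most $F\sum_{|v|\ge n/3}q_v$, and $N$ converges beyond $\zeta$.

\begin{lemma}\label{lem-pattern}
For every variable $v$ there is $\eta>0$ such that the formulae $\phi$ with fewer than $\eta|\phi|$ term occurrences of $v$ form a negligible set.
\end{lemma}

\begin{proof}
Count formulae with an extra factor $1/2$ for each term occurrence of $v$, and let $\widetilde F(z)$ be the resulting series. By induction on the height of parse trees, $\widetilde F(z)\le y$ whenever $t,y\ge0$ satisfy
\[
N(z)-\tfrac12z^{|v|}+\sum_fz^{\ell(f)}t^{\ar(f)}\le t,\qquad
\sum_Pz^{\ell(P)}t^{\ar(P)}+(a(z)+q_\V(z))y+b(z)y^2\le y.
\]
At $(z,t,y)=(\zeta,T,F)$, the first inequality is strict and the second is an equality. Decreasing $t$ slightly makes both strict. They then hold for some $z>\zeta$. The formulae of length $n$ in the statement weigh at most $2^{\eta n}(\zeta/z)^n\widetilde F(z)$, which decreases exponentially if $\eta$ is small.
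\end{proof}

We shall use the following device several times. Given a set $Y$ of variables, replace all their term occurrences in a formula by holes. The result is a \emph{skeleton}, whose weight is defined as the total weight of its fillings by variables of $Y$. The weights of all skeletons add up to $F$. If a filling is chosen with probability proportional to its weight, the holes are filled independently, each receiving $v\in Y$ with probability proportional to $\zeta^{|v|}$.

\begin{proposition}\label{prop-ratio}
As $n\to\infty$, $w_{n+1}(V)/w_n(V)\to1$ uniformly in $V\subseteq\V$.
\end{proposition}

\begin{proof}
We use skeletons for $Y=\{v_0,v_1\}$. A hole receives $v_1$ with probability $p=\zeta/(1+\zeta)<1/2$. Call a filling admissible if its free variables are in $V$, and consider a skeleton with an admissible filling. Let $K$ be its number of holes, and $M$ the number of holes at which each of $v_0,v_1$ is bound or belongs to $V$. In an admissible filling these $M$ holes are unconstrained, and the others are forced. So the admissible fillings carry a fraction at most $(1-p)^{K-M}$ of the weight of the skeleton. Their length is distributed as a constant $m$ plus a binomial variable with parameters $M$ and $p$.

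Take $\eta$ from Lemma \ref{lem-pattern} for $v_0$, and fix a small $\epsilon>0$. The skeletons with $K<\eta n$ contribute exponentially little to both $w_n(V)$ and $w_{n+1}(V)$. So do those with $K-M\ge\eta n/2$. For the others, $M\ge\eta n/2$. Put $j=n-m$. By Hoeffding's inequality, those with $|j/M-p|>\epsilon$ also contribute exponentially little. For each remaining skeleton, the ratio of its contributions to $w_{n+1}(V)$ and $w_n(V)$ is
\[
\frac{(M-j)p}{(j+1)(1-p)}=1+O(\epsilon)+O(1/n).
\]
All these estimates are uniform in $V$. Since $w_n(V)\ge e^{-o(n)}$, the result follows.
\end{proof}

\section{The effect of a new variable}\label{sec-compare}

The probability that a formula of $L_n(V)$ starts by quantifying $v$ is governed by the ratio $w_n(V+v)/w_n(V)$, which Proposition \ref{prop-ratio} does not determine. We bound it from below by the solution of a finite system. The bounds will turn out to account for almost all the probability.

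Fix a finite set $B$ of variables. For $W\subseteq B$, put
\[
d(W)=q_{B\setminus W}+2b(F_B-F_W).
\]
Define positive numbers $h(W)$ by downward induction:
\begin{equation}\label{eq-h}
h(B)=1,\qquad d(W)h(W)=\sum_{v\in B\setminus W}q_v\,h(W+v)\quad\text{for }W\ne B.
\end{equation}
For $v\in B\setminus W$, let $r(W,v)=q_vh(W+v)/h(W)$. Thus $\sum_{v\in B\setminus W}r(W,v)=d(W)$ for all $W\subseteq B$.

\begin{lemma}\label{lem-h}
\begin{enumerate}[(i)]
\item There is $\gamma<1$, independent of $B$, such that $h(W)\le\gamma^{\card(B\setminus W)}$.
\item If $W\subseteq W'\subseteq B$ and $v\in B\setminus W'$, then $r(W,v)\le r(W',v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $v$, choose $x\in\{v_0,v_1\}$ different from $v$. The formula $QxP(v,x,\dots,x)$ has length $|v|+O(1)$, and $v$ is its only free variable. So $d(W)\ge(1+c)q_{B\setminus W}$ for a constant $c>0$. By \eqref{eq-h}, we can take $\gamma=1/(1+c)$.

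(ii) For distinct $x,y\in B\setminus W$, put
\[
t_{xy}(W)=\frac{h(W+x+y)h(W)}{h(W+x)h(W+y)}=\frac{r(W+x,y)}{r(W,y)}.
\]
We prove by downward induction on $W$ that all these numbers are at least $1$. We omit the argument when it is $W$. Choose $x,y$ for which $t=t_{xy}$ is least, and suppose that $t<1$. By \eqref{eq-super},
\[
\Delta=d(W+x)+d(W+y)-d(W)-d(W+x+y)\ge0.
\]
Expanding each $d$ as a sum of values of $r$ gives
\[
\Delta=(t-1)\bigl(r(W,x)+r(W,y)\bigr)+\sum_v r(W,v)\Bigl(t_{xv}+t_{yv}-1-\frac{t_{xv}t_{yv}\,t_{xy}(W+v)}{t}\Bigr),
\]
where $v$ ranges over $B\setminus(W+x+y)$. By induction, $t_{xy}(W+v)\ge1$. So the last bracket is at most $t-1-(t_{xv}-t)(t_{yv}-t)/t$, which is negative by the choice of $t$. Hence $\Delta<0$, a contradiction.
\end{proof}

The next proposition is the main step. Its proof is a maximum principle for pairs of sets, in the spirit of Holley's monotone coupling \cite{holley}. The uniformity in $D$ is what allows us to handle the infinitely many variables outside $B$.

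\begin{proposition}\label{prop-compare}
As $n\to\infty$, uniformly for $W\subseteq W'\subseteq B$ and $D\subseteq\V\setminus B$,
\[
\frac{w_n(W'\cup D)}{w_n(W\cup D)}\ge(1-o(1))\,\frac{h(W')}{h(W)}.
\]
\end{proposition}

\begin{proof}
Define
\[
\theta=\liminf_{n\to\infty}\ \inf_{W\subseteq W',\,D}\ \frac{w_n(W'\cup D)\,h(W)}{w_n(W\cup D)\,h(W')},
\]
and suppose that $\theta<1$. Choose $n_j\to\infty$, sets $D_j$ and a fixed pair $W\subseteq W'$ along which the quotient tends to $\theta$. Passing to a subsequence, we may assume that the indicator function of $D_j$ converges pointwise to that of a set $D$, and that
\[
u(W)=\lim_{j\to\infty}\frac{w_{n_j}(W\cup D_j)}{h(W)\,w_{n_j}(B\cup D_j)}
\]
exists for every $W\subseteq B$. These limits are finite. They are positive, as one sees by prefixing a quantifier for each variable of $B$ and using Proposition \ref{prop-ratio}. By construction,
\begin{equation}\label{eq-u}
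u(W')\ge\theta u(W)\quad\text{for all }W\subseteq W'\subseteq B,\quad\text{with equality for some pair.}
\end{equation}

We first derive an equation for $u$. For fixed $J$ and large $n$, sorting formulae by their main symbol gives
\begin{align*}
w_n(V)={}&a\,w_{n-\ell(\neg)}(V)+\sum_Q\sum_{v\in B}\zeta^{\ell(Q)+|v|}w_{n-\ell(Q)-|v|}(V+v)\\
&+2\sum_\circ\zeta^{\ell(\circ)}\sum_{k\le J}w_k(V)w_{n-\ell(\circ)-k}(V)+R_{n,J}(V).
\end{align*}
The remainder is the weight of three kinds of formulae of $L_n(V)$: the atomic ones, those starting with a quantifier on a variable outside $B$, and the binary ones whose two sides are longer than $J$.

Take $n=n_j$ and $V=W\cup D_j$, and divide by $h(W)w_{n_j}(B\cup D_j)$. Let $j\to\infty$, and then $J\to\infty$. For fixed $k$ we have $w_k(W\cup D_j)\to w_k(W\cup D)$. So by Proposition \ref{prop-ratio} all terms other than the remainder converge. The remainder then has a limit $R(W)$ as well, and
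\[
(1-a-q_W-2bF_{W\cup D})\,u(W)=\sum_{v\in B\setminus W}r(W,v)u(W+v)+R(W).
\]
Subtracting $d(W)u(W)$, we get
\begin{equation}\label{eq-limit}
c(W)u(W)=\sum_{v\in B\setminus W}r(W,v)\bigl(u(W+v)-u(W)\bigr)+R(W),
\end{equation}
where $c(W)=1-a-q_B-2bF_B-2b(F_{W\cup D}-F_W)$. By \eqref{eq-super}, $c(W)$ is non-increasing in $W$.

Next we claim that
\begin{equation}\label{eq-R}
R(W')\ge\theta R(W)\qquad\text{for }W\subsetneq W'\subseteq B.
\end{equation}
The atomic formulae counted in $R_{n_j,J}(W\cup D_j)$ avoid a fixed variable of $W'\setminus W$. By Lemma \ref{lem-pattern}, they contribute nothing to $R(W)$. Nor do the formulae in \eqref{eq-long}. What is left is a sum of terms
\[
\zeta^{\ell(Q)+|v|}\,w_k(W\cup(D_j+v))\quad(v\notin B)
\qquad\text{and}\qquad
\zeta^{\ell(\circ)}\,w_k(W\cup D_j)\,w_{k'}(W\cup D_j),
\]
with $k\ge n_j/3$ in both cases. Replace $W$ by $W'$. By the definition of $\theta$, the factor $w_k$ is multiplied by at least $(\theta-o(1))h(W')/h(W)$, uniformly over these terms. The factor $w_{k'}$ does not decrease. This proves \eqref{eq-R}.

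Finally, choose a pair with equality in \eqref{eq-u} for which $W$ is maximal. Since $\theta<1$, we have $W\ne W'$. Take \eqref{eq-limit} at $W'$ and subtract $\theta$ times \eqref{eq-limit} at $W$. The left side is $(c(W')-c(W))u(W')\le0$. On the right side, the remainders contribute a non-negative amount by \eqref{eq-R}.

If $v\in B\setminus W'$, then $u(W'+v)-u(W')=u(W'+v)-\theta u(W)\ge0$. So by Lemma \ref{lem-h}(ii), $v$ contributes at least
\[
r(W,v)\bigl(u(W'+v)-\theta u(W+v)\bigr)\ge0.
\]
If $v\in W'\setminus W$, it contributes $r(W,v)\bigl(u(W')-\theta u(W+v)\bigr)$, which is positive by the maximality of $W$. There is at least one such $v$. The right side is therefore positive, a contradiction.
\end{proof}

\section{The convergence law}\label{sec-law}

We now read a random sentence from its root, always entering the longer subformula, and compare what we read with a finite Markov chain.

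A \emph{step} is a context of the form $\neg\hole$, $Qv\hole$, $(\chi\circ\hole)$ or $(\hole\circ\chi)$. In the last two cases the step is \emph{binary}, and $\chi$ is its \emph{side formula}. The length $|\xi|$ of a step $\xi$ is the number of letters it adds. A non-atomic formula is written $\phi=\xi_1[\phi_1]$, where in the binary case $\phi_1$ is the longer side, or the left side if there is a tie. Repeating this as long as possible gives
\[
\phi=\xi_1\xi_2\cdots\xi_k[\phi_k].
\]

Let $\phi$ be uniform in $L_n(V)$. Let $V_k$ consist of $V$ and the variables $v$ such that one of $\xi_1,\dots,\xi_k$ is of the form $Qv\hole$. The choice of a side depends only on lengths. So we have the following \emph{Markov property}: given $\xi_1,\dots,\xi_k$, the formula $\phi_k$ is uniform among the formulae of its length with free variables in $V_k$. Moreover, for a fixed step $\xi$ whose side formula, if any, has its free variables in $V$, and for large $n$,
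\begin{equation}\label{eq-step}
\Pr(\xi_1=\xi)=\zeta^{|\xi|}\,\frac{w_{n-|\xi|}(V')}{w_n(V)}.
\end{equation}
Here $V'=V+v$ if $\xi=Qv\hole$, and $V'=V$ otherwise. When $V'=V$, this probability tends to $\zeta^{|\xi|}$ uniformly in $V$.

Two lemmas deal with steps whose length is not bounded.

\begin{lemma}\label{lem-branch}
Fix $m\ge0$ and $k\ge1$. The following hold uniformly for $\card V\le m$.
\begin{enumerate}[(i)]
\item With probability $1-o(1)$, the step $\xi_k$ exists and $|\phi_k|\ge n/3^k$.
\item For a fixed variable $v$, $\Pr(\xi_k\text{ exists and }v\notin V_k)\le(1-q_v)^k+o(1)$.
\item For every $\epsilon>0$ there is $J$ such that, for large $n$, the probability that $\xi_k$ has a side formula longer than $J$ is at most $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $m+1$ variables. An atomic formula of $L_n(V)$ avoids one of them, so these formulae are negligible by Lemma \ref{lem-pattern}. With \eqref{eq-long}, this gives the case $k=1$. The Markov property gives the general case.

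(ii) By \eqref{eq-step} and Proposition \ref{prop-ratio}, the first step quantifies $v$ with probability at least $q_v-o(1)$. Now use (i) and the Markov property.

(iii) By (i) and the Markov property, it suffices to treat the first step, for every $m$. Fix a finite set $B$ and integers $j$ and $J$. Let $E$ be the set of $\phi\in L_n(V)$ such that $\xi_1$ has a side formula longer than $J$, the step $\xi_{j+1}$ exists, and $|\phi_{j+1}|>J$. The last two conditions hold with probability $1-o(1)$. For $\phi\in E$, move the first step down:
\[
\phi'=\xi_2\cdots\xi_{j+1}\xi_1[\phi_{j+1}]\in L_n(V).
\]
The first $j$ steps of $\phi'$ are $\xi_2,\dots,\xi_{j+1}$, because the contents of their holes have become longer. So $\phi'$ belongs to the set $E'$ of formulae $\psi\in L_n(V)$ such that $\psi_j$ is binary, both its sides are longer than $J$, and one of them has its free variables in $V$. The map $\phi\mapsto\phi'$ is at most two-to-one, so $\Pr(E)\le2\Pr(E')$.

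Condition a uniform $\psi$ on its first $j$ steps, on the main connective of $\psi_j$, and on the lengths of the two sides. A side of length $l$ is then uniform in $L_l(V_j)$. If $B\subseteq V_j$ and $l>J$, it has its free variables in $V$ with probability at most
\[
\frac{w_l(V)}{w_l(V\cup B)}\le2h(V\cap B)\le2\gamma^{\card B-m}.
\]
This uses Proposition \ref{prop-compare} and Lemma \ref{lem-h}(i), and holds once $J$ is large enough in terms of $B$. With (ii), we obtain
\[
\Pr(E)\le2\sum_{v\in B}(1-q_v)^j+8\gamma^{\card B-m}+o(1).
\]
It remains to choose $B$ large, and then $j$ and $J$ large.
\end{proof}

\begin{lemma}\label{lem-escape}
Fix $m$ and a finite set $B$. Uniformly for $\card V\le m$, the first step quantifies a variable outside $B$ with probability at least $\kappa-o(1)$.
\end{lemma}

\begin{proof}
Let $p_k$ be the probability that $\xi_k$ quantifies a variable outside $B$. Suppose that this happens, that the side formulae of $\xi_1,\dots,\xi_{k-1}$ have length at most $J$, and that $|\phi_k|>J$. Then $\xi_k\xi_1\cdots\xi_{k-1}[\phi_k]$ belongs to $L_n(V)$, since we have only enlarged the scope of a quantifier. Its first $k$ steps are the displayed ones, so this transformation is injective. Letting $n$ and then $J$ tend to infinity, Lemma \ref{lem-branch} gives $p_k\le p_1+o(1)$ for fixed $k$.

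Let $p'_k$ be the probability that $\xi_k$ quantifies a variable of $B\setminus V_{k-1}$. Each variable is new at most once, so $\sum_kp'_k\le\card B$. By \eqref{eq-step}, Lemma \ref{lem-branch} and the Markov property, the step $\xi_k$ is a negation, is binary, or quantifies a variable of $B\cap V_{k-1}$ with total probability at most $a+2bF+q_B+o(1)$. Hence $p_k+p'_k\ge\kappa-o(1)$. Averaging over $k\le K$ gives $p_1\ge\kappa-(\card B)/K-o(1)$, and $K$ is arbitrary.
\end{proof}

\begin{theorem}[Convergence law]\label{thm-main}
For every standard language there is a computable probability distribution $\mu$ on its sentences such that, for every set $\C$ of sentences closed under logical equivalence,
\[
\lim_{n\to\infty}\frac{\card(\C\cap S_n)}{\card S_n}=\mu(\C).
\]
The convergence is uniform in $\C$. There is a constant $c>0$ such that $\mu(\C)\ge c\,\zeta^{|\sigma|}$ for every such set $\C$ and every $\sigma\in\C$.
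\end{theorem}

\begin{proof}
Choose a connective $\circ\in\{\wedge,\vee,\Rightarrow\}$ of the language. Choose a sentence $\chi_0$ which is valid if $\circ$ is $\vee$, and contradictory otherwise. The truth value of the step $\xi^*=(\chi_0\circ\hole)$ does not depend on what fills its hole. Put $p=\zeta^{|\xi^*|}$.

If $\xi^*$ occurs among the steps of a sentence $\phi$, for the first time as $\xi_k$, the \emph{core} of $\phi$ is $\xi_1\cdots\xi_k[\chi_0]$ with all its vacuous quantifiers deleted. Otherwise the core is $\phi$. A sentence is logically equivalent to its core. Let $\nu_n$ be the distribution of the core of a uniform element of $S_n$. We shall prove that $\nu_n$ converges in $\ell^1$.

For a finite set $B$, consider the following Markov chain on the subsets of $B$, started at $\varnothing$. In state $W$, it emits
\begin{itemize}
\item the negation step, or a binary step whose side formula has its free variables in $W$, each such step $\xi$ having probability $\zeta^{|\xi|}$;
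\item a step $\xi=Qv\hole$ with $v\in B$, with probability $\zeta^{|\xi|}h(W+v)/h(W)$;
\item a blank, with probability $\kappa$.
\end{itemize}
The state becomes $W+v$ in the second case and is unchanged in the others. These probabilities add up to
\[
a+2bF_W+q_W+d(W)+\kappa=1-\epsilon_B,\qquad\text{where }\epsilon_B=q_{\V\setminus B}+2b(F-F_B).
\]
With the remaining probability $\epsilon_B$, the chain fails. Note that $\epsilon_B\to0$ as $B$ increases to $\V$.

The chain stops when it emits $\xi^*$. It then composes the steps emitted, ignoring the blanks, fills the hole with $\chi_0$, and deletes the vacuous quantifiers. Let $\mu_B(\sigma)$ be the probability that it produces the sentence $\sigma$. The total mass of $\mu_B$ is $p/(p+\epsilon_B)$.

Now list the steps of a uniform sentence of length $n$, writing a blank for each step which quantifies a variable outside $B$. Condition on the first $k$ steps, assume that $|\phi_k|\ge n/3^k$, and put $W=V_k\cap B$. Any fixed symbol comes next with probability at least its probability in state $W$, minus $o(1)$. For the three kinds of symbols, this follows respectively from \eqref{eq-step} with Proposition \ref{prop-ratio}, from these with Proposition \ref{prop-compare}, and from Lemma \ref{lem-escape}. By induction and Lemma \ref{lem-branch}(i), the list begins with any given successful run of the chain with at least the probability of that run, minus $o(1)$.

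These events are disjoint for different runs. On each of them, the core is the sentence produced by the run. Indeed, all side formulae up to $\xi^*$ have their free variables in $B$, so the quantifiers hidden by blanks become vacuous once the hole is filled with $\chi_0$. Therefore
\[
\liminf_{n\to\infty}\nu_n(\sigma)\ge\mu_B(\sigma)\qquad\text{for every }\sigma.
\]
By dominated convergence, $\sum_\sigma\max(\mu_B(\sigma)-\nu_n(\sigma),0)\to0$. Since $\nu_n$ has mass $1$, it follows that
\[
\limsup_{n\to\infty}\|\nu_n-\mu_B\|_1\le\epsilon_B/p.
\]
As $B$ is arbitrary, $(\nu_n)$ is a Cauchy sequence. Its limit is a probability distribution $\mu$, and $\mu(\sigma)=\sup_B\mu_B(\sigma)$. The proportion in the statement equals $\nu_n(\C)$, so it tends to $\mu(\C)$ uniformly in $\C$.

We turn to computability. By Lemma \ref{lem-basic}, the numbers $\zeta$, $F$ and $\kappa$ are computable. For finite $W$, both $F_W$ and $F-F_W$ can be approximated from below by listing formulae, so $F_W$ is computable uniformly in $W$. Hence the transition probabilities are computable, uniformly in $B$, and $\mu(\sigma)$ can be approximated from below, uniformly in $\sigma$. Since its total mass is $1$, the distribution $\mu$ is computable.

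Finally, let $\top$ be a fixed valid sentence. Write the context $C_\sigma=(\sigma\wedge(\top\vee\hole))$ with the available connectives, using $\sigma$ and the hole once each. Its length is $|\sigma|+O(1)$, and $C_\sigma[\psi]$ is equivalent to $\sigma$ for every sentence $\psi$. By Proposition \ref{prop-ratio}, the sentences of this form have density $\zeta^{|C_\sigma|}$.
\end{proof}

\section{The probability of provability}\label{sec-prov}

By Theorem \ref{thm-main}, the theorems of any theory $\T$ have a positive density $\mu(\T)$, and this density increases strictly whenever the theory is properly extended. The first consequence replaces \cite[Theorem 5.2]{cj} and \cite[Theorem 3.7]{grenet} when probabilities are taken among sentences.

\begin{theorem}\label{thm-true}
Let $\T$ be a c.e.\ theory in a standard language which interprets Robinson arithmetic. Call a sentence true if it holds in a fixed model of $\T$. The probability that a uniformly chosen true sentence of length $n$ is provable in $\T$ converges to a number strictly between $0$ and $1$. For every $\epsilon>0$, adding one suitable true axiom makes this limit greater than $1-\epsilon$.
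\end{theorem}

\begin{proof}
Let $\C$ be the set of true sentences. The limit is $\mu(\T)/\mu(\C)$. The sets $\T$ and $\C\setminus\T$ are closed under logical equivalence, and both are non-empty, the second by the G\"odel--Rosser Theorem. So both have positive density. For the last assertion, add the conjunction of a finite subset of $\C$ of mass greater than $(1-\epsilon)\mu(\C)$.
\end{proof}

We next describe the real numbers which arise. No assumption of strength or soundness is needed.

\begin{theorem}\label{thm-real}
In a standard language, let $\C$ be a c.e.\ set of sentences closed under logical equivalence. Its density is a left-c.e.\ real, is Turing equivalent to $\C$, and is not Martin-L\"of random.
\end{theorem}

\begin{proof}
Enumerating $\C$ approximates $\mu(\C)$ from below. We can compute finite sets of mass arbitrarily close to $1$, so $\C$ computes $\mu(\C)$. Conversely, suppose that $\mu(\C)$ and a sentence $\sigma$ are given. Search for a logically equivalent sentence $\sigma'$ and a rational $\epsilon$ with $0<\epsilon<\mu(\sigma')$. They exist by Theorem \ref{thm-main}. Enumerate $\C$ until the mass enumerated is seen to exceed $\mu(\C)-\epsilon$. Then $\sigma\in\C$ if and only if $\sigma'$ has appeared.

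We now build a Martin-L\"of test. Given $k$, compute a finite set $E$ with $\mu(E)>1-2^{-k}$, and put $\epsilon=2^{-k}/(1+\card E)$. Let $\C_s$ be the part of $\C$ enumerated at stage $s$. Let $(\beta_s)$ be a computable non-decreasing sequence of non-negative rationals tending to $\mu(\C\setminus E)$. Both coordinates of the pair $(\C_s\cap E,\lfloor\beta_s/\epsilon\rfloor)$ are monotone in $s$, so it takes at most $1+\card E+2^{-k}/\epsilon$ values. Whenever a new value $(E',j)$ appears, enumerate an open rational interval of length $2\epsilon$ containing
\[
[\mu(E')+j\epsilon,\ \mu(E')+(j+1)\epsilon].
\]
The last interval contains $\mu(\C)$, and the total length is at most $2^{2-k}$.
\end{proof}

\begin{corollary}\label{cor-omega}
Let $\T$ be a consistent c.e.\ theory in a standard language which interprets Robinson arithmetic. The densities of the provable, the decided and the undecided sentences exist and lie strictly between $0$ and $1$. Each is Turing equivalent to $\Omega$, and hence transcendental. None is Martin-L\"of random, so none is an $\Omega$ number.
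\end{corollary}

\begin{proof}
The theorems and the undecided sentences form disjoint non-empty sets, which gives the first assertion. The set $\T$ has the Turing degree of the halting problem, as does $\Omega$. The set of decided sentences is c.e.\ and has the same degree: once a sentence is known to be decided, one can search for its proof or its refutation. Apply Theorem \ref{thm-real} to these two sets. The third density is $1$ minus the second.
\end{proof}

\section{The complexity of theorems}\label{sec-complexity}

The first open question of \cite{grenet} asks how far the regularities of well-formed formulae allow them to be compressed. Since theorems have positive density, the answer for theorems comes from counting sentences. We do so for the two naming conventions of \cite{cj,grenet}.

Say that the names are \emph{unary} if there are $\Theta(1)$ of each large length $l$, and \emph{binary} if there are $\Theta(2^l)$. In the binary case, Lemma \ref{lem-basic} gives $\zeta<1/2$, so $\alpha=1/\log_2(1/\zeta)$ belongs to $(0,1)$. Define
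\[
m(n)=\begin{cases}\log n&\text{for unary names,}\\(n/\log n)^\alpha&\text{for binary names.}\end{cases}
\]

We need one classical fact \cite[Theorem VII.8]{fs}. If an algebraic power series has finite radius of convergence $\zeta$, its $n$-th coefficient is $\zeta^{-n}n^\beta\bigl(\sum_{j=1}^sC_j\omega_j^n+o(1)\bigr)$ for some real $\beta$, some $s\ge1$, non-zero constants $C_j$ and distinct $\omega_j$ of modulus $1$. Since Vandermonde matrices are invertible, this sum is bounded away from zero at one of any $s$ consecutive integers. With Proposition \ref{prop-ratio}, this gives
\begin{equation}\label{eq-poly}
w_n(\V)\ge n^{-O(1)}.
\end{equation}

\begin{theorem}\label{thm-count}
In a standard language with unary or binary names,
\[
\log_2\card S_n=n\log_2(1/\zeta)-\Theta(m(n)\log n).
\]
\end{theorem}

\begin{proof}
We first bound $w_n(\varnothing)$ from above. Choose a set $Y$ of variables as follows. For binary names, take all those of one length $l$ such that $\zeta^l=\Theta((\log n)/n)$. For unary names, take those of weight between $n^{-0.9}$ and $n^{-0.8}$. Put $M=\card Y$ and $t=M/n$. In both cases $M=\Theta(m(n))$, and there is $c>0$ such that, for large $n$, every variable of $Y$ weighs at least $c(\log n)/n$ and $q_Y/\sqrt t\le n^{-c}$.

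Consider the formulae in which some atomic subformula is in the scope of at least $M/2$ quantifiers on variables of $Y$. Following the path to it, such a formula consists of $\lceil M/2\rceil$ blocks and then a formula, where a block is a sequence of steps ending with a quantifier on $Y$. The generating function of all steps is $1-\kappa(z)$, so that of the blocks is $q_Y(z)/\kappa(z)$. Evaluate at $z=(1-t)\zeta$. By Lemma \ref{lem-basic}, those formulae which have length $n$ weigh at most
\[
(1-t)^{-n}F\cdot\bigl(O(q_Y/\sqrt t)\bigr)^{\lceil M/2\rceil}\le e^{-c'M\log n}
\]
for some $c'>0$.

For the other sentences, use skeletons in which the term occurrences of all variables are erased. By Lemma \ref{lem-pattern}, we may assume that there are at least $\eta n$ holes. At each hole, at least $M/2$ variables of $Y$ are unbound. So a random filling is a sentence with probability at most
\[
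\Bigl(1-\frac{cM\log n}{2nN}\Bigr)^{\eta n}\le e^{-c''M\log n},
\]
with $c''>0$. Since the skeletons have total weight $F$, the upper bound follows.

For the lower bound, let $B$ be the set of variables of weight at least $(\log n)/n$, and let $\epsilon$ be the total weight of the others. The set $B$ has $O(m(n))$ elements, of length $O(\log n)$, and $\epsilon=O(m(n)(\log n)/n)$. We may assume that $\epsilon\le N/2$. The constants below do not depend on $B$.

Let $j$ be large. By \eqref{eq-poly} and Lemma \ref{lem-pattern}, the formulae of length $j$ with at least $\eta j$ term occurrences weigh at least $j^{-O(1)}$, and so do their skeletons. Each of these skeletons has at most $j$ letters, and between $\eta j$ and $j$ holes. A random filling uses only variables of $B$ with probability at least $(1-\epsilon/N)^j=e^{-O(j\epsilon)}$. Given this event, its expected length is at most $Cj$ for a constant $C$, so its length is in $[\eta j,2Cj]$ with probability at least $1/2$. Hence some $j'$ in this interval satisfies
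\[
w_{j'}(B)\ge j^{-O(1)}e^{-O(j\epsilon)}.
\]

Given a large integer $k$, take $j=\lfloor k/(4C)\rfloor$ and use
\[
w_k(B)\ge\zeta^{\ell(\circ)}\,w_{j'}(B)\,w_{k-j'-\ell(\circ)}(B).
\]
The last index is at least $k/3$, and at most $\lambda k$ for a constant $\lambda<1$. Repeat until the index falls below a fixed threshold, chosen so large that sentences of the final length exist. There are $O(\log k)$ rounds, and we get
\[
w_k(B)\ge e^{-O(\log^2k+k\epsilon)}.
\]
Prefixing a quantifier for every variable of $B$ adds $O(m(n)\log n)$ letters. Choosing $k$ so that the total length is $n$ gives $w_n(\varnothing)\ge e^{-O(m(n)\log n)}$.
\end{proof}

\begin{corollary}\label{cor-H}
Let $\T$ be any theory in a standard language. The greatest value of $H$ on the theorems of length $n$ is
\[
\begin{aligned}
&n\log_2(1/\zeta)-\Theta(\log^2n)&&\text{for unary names,}\\
&n\log_2(1/\zeta)-\Theta\bigl(n^\alpha(\log n)^{1-\alpha}\bigr)&&\text{for binary names.}
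\end{aligned}
\]
All but a vanishing proportion of these theorems are within $O(\log n)$ of this maximum. The same holds for the set of all sentences.
\end{corollary}

\begin{proof}
A sentence is described by its length $n$ and its rank in $S_n$, so its complexity is at most $\log_2\card S_n+O(\log n)$. Only $O((\card S_n)/n)$ strings have complexity below $\log_2\card S_n-\log_2n$, whereas the theorems have positive density. Now apply Theorem \ref{thm-count}.
\end{proof}

For the infix language of Example \ref{ex-arith}, a typical theorem thus carries about $1.44$ bits per letter, out of $\log_215\approx3.91$. The ratio is about $0.37$, below the range $[1/2,1]$ stated in \cite[Lemma 3.4]{grenet}. In this language, $\delta$ tends to $-\infty$ on all sentences, provable or not.

Salehi \cite{salehi} objected to $\delta$ that a sentence can be padded into a tautology without much change in its value. The ratio limit allows us to preserve the length exactly, and to reach any logical equivalence class.

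\begin{proposition}\label{prop-twin}
For every sentence $\sigma$ of a standard language, there is a constant $c$ with the following property. For every sufficiently long sentence $\phi$, some sentence $\phi'$ logically equivalent to $\sigma$ satisfies $|\phi'|=|\phi|$ and $|H(\phi')-H(\phi)|\le c$.
\end{proposition}

\begin{proof}
Let $l$ be the length of the context $C_\sigma$ from the proof of Theorem \ref{thm-main}. By Proposition \ref{prop-ratio}, there is an integer $K$ with $\card S_n\le K\card S_{n-l}$ for large $n$. Rank each $S_n$ lexicographically, starting from $0$. If $\phi\in S_n$ has rank $j$, let $\phi'=C_\sigma[\psi]$, where $\psi\in S_{n-l}$ has rank $\lfloor j/K\rfloor$. Then $\phi'$ is computable from $\phi$, and $\phi$ is computable from $\phi'$ and $j\bmod K$.
\end{proof}

So in an incomplete theory, every sufficiently large length and every complexity which occur together in a sentence also occur, up to a constant in the complexity, both in a theorem and in an undecided sentence.

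\section{Concluding remarks}

In a standard language, the logical content of a long random sentence is carried by its core, whose length stays bounded in probability. Almost all of its program-size complexity lies in the rest, which has no effect on its meaning. This is why provability has a limiting probability, and why length and complexity fail to detect it.

Several questions remain.
\begin{itemize}
\item What kind of number is the density of the true sentences of arithmetic? By duality it is $1/2$ if the logical and relation symbols are $\neg,\wedge,\vee,\forall,\exists,=,\ne$ and dual symbols have equal lengths. For the language of Example \ref{ex-arith}, we do not know whether it is arithmetically definable, or even whether it is irrational.
\item How fast is the convergence in Theorem \ref{thm-main}? The proof of Proposition \ref{prop-compare} uses compactness and gives no rate.
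\item What proportion of the true sentences does Peano arithmetic prove in the language of Example \ref{ex-arith}? The distributions $\mu_B$ give a way to compute rigorous lower bounds.
\end{itemize}

\end{document}
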